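# A Short Proof, under Corrected Hypotheses, of the Consistency of the Chen–Doerge Estimator of the Proportion of Nonzero Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Doerge (2012) estimate the proportion of nonzero means of a strongly dependent normal vector with known correlation matrix. They remove the principal factors by partially penalized least squares and then apply Jin's Fourier estimator. We give a short, self-contained proof of their (uniform) consistency theorem, which concerns a local minimizer near the true parameter when the residual variances vanish fast enough. Apart from one Gaussian union bound, the proof is deterministic.

The theorem is false exactly as printed. We prove its conclusions under the tail condition used in the original proof, a weaker rate condition than that proof uses, and a corrected design condition that is unchanged for the identity design. Counterexamples show that none of the three printed conditions can simply be restored, and that the order of our rate condition is sharp.

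## 1 Introduction

Procedures that control the false discovery rate gain power from an accurate estimate of the proportion of false null hypotheses (Benjamini et al., 2006). In the normal means problem one observes $Z\sim N_m(\mu,\Sigma)$, where $\Sigma>0$ is a known correlation matrix, and the target is
$$\pi_m=m^{-1}|\{j:\mu_j\ne0\}|.$$
The work closest to ours falls into three groups.

1. **The Fourier method applied directly to $Z$.** It is due to Jin and Cai (2007) and Jin (2008). Chen (2014) extends it to weak dependence through a short covariance computation. No factors are estimated in these papers.

2. **The Fourier method after factor adjustment.** Chen and Doerge (2012), henceforth CD, combine it with the principal factor approximation of Fan et al. (2012). Their main result, Theorem 3, asserts the (uniform) consistency of the plug-in estimator. The argument uses Miranda's existence theorem, a curvature condition on the penalty, a formula for absolute moments of bivariate normals, a Chebyshev bound, and a conditioning step.

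3. **Other estimators under strong dependence.** Jeng (2023), Bai and Jeng (2025) and Harada (2026) study estimators different from that of CD.

Our aim is a simpler proof of CD's theorem. Substituting the computation of Chen (2014) would shorten their variance bound and leave the other steps in place. We show that no variance bound is needed.

The proof has three steps. First, we flatten the penalty near the origin, so that an ordinary minimization produces the required local minimizer. Second, an exact identity shows that every adjusted statistic is close to its mean. Third, two elementary inequalities for the cosine compare the estimator directly with its noiseless version.

The printed hypotheses of CD's theorem are insufficient. Section 5 lists every change, and Section 6 gives a counterexample for each. The whole proof of the corrected theorem is in Sections A.2–A.4.

## 2 The Principal Factor Decomposition

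For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. All quantities may depend on $m$, except for the constant $\gamma$ and the density $\omega$ of Section 4.

Fix $1\le k<m$. Let the columns of $T$ be orthonormal eigenvectors of $\Sigma$ for its $k$ largest eigenvalues $\lambda_1,\dots,\lambda_k$. Put
$$G=T\operatorname{diag}(\lambda_1,\dots,\lambda_k)^{1/2},\qquad P=TT',\qquad Q=I-P.$$
The *minor vector* is $v=Q(Z-\mu)$. Let $\sigma_j^2=\operatorname{var}(v_j)$ and $\sigma=\max_j\sigma_j$. In CD's proofs, $\sigma$ appears as $1/a_{(1)}$.

For $u>0$ let $\mathcal E=\{\|v\|_\infty<u\}$. The normal tail bound and a union bound give
$$\Pr(\mathcal E^c)\le\alpha_m:=\frac{m\sigma}{u}\exp\Big(-\frac{u^2}{2\sigma^2}\Big).\tag{1}$$

Following CD, we write $\mu=X\beta$ with $X$ an $m\times p$ matrix and $\beta\neq0$. Let $I_1$ be the support of $\beta$ and $I_0$ its complement. Let $X_1$ and $X_0$ be the corresponding blocks of columns, and let $\beta_*=\min_{j\in I_1}|\beta_j|$.

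## 3 Partially Penalized Least Squares

For a concave penalty $\rho$ and a tuning parameter $\ell>0$ (CD's $\Lambda\lambda/2$), define
$$L(b,w)=\tfrac12\|Z-Xb-Gw\|^2+\ell\sum_{j=1}^p\rho(|b_j|).$$
Let $c_0\in(0,1)$ and $c_1=(1-c_0)\beta_*$. An *oracle solution* is a local minimizer $(\hat\beta,\hat w)$ of $L$ with
$$\hat\beta_{I_0}=0\quad\text{and}\quad\|\hat\beta-\beta\|_\infty\le c_1.$$
The solution that CD construct and plug in is of this kind.

**Theorem 1.** *Assume Conditions 1, 2, 3 and 6 of Section A.1. On $\mathcal E$ an oracle solution exists. For every oracle solution, the adjusted vector $\hat v^*=Z-G\hat w$ satisfies*
$$\hat v^*=\mu+v+PX(\hat\beta-\beta).\tag{2}$$

## 4 A Deterministic Bound for the Phase Functions

A probability density $\omega$ on $(-1,1)$ is *eligible* if it is symmetric, bounded and continuous. It is *good* if, in addition, $\omega(\zeta)=g(1-\zeta)$ on $(0,1)$ for a convex, superadditive $g$ (Jin, 2008). Define
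$$\hat\omega(y)=\int_{-1}^1\omega(\zeta)\cos(y\zeta)\,d\zeta,\qquad
\kappa_j(t,x)=\int_{-1}^1\omega(\zeta)e^{t^2\zeta^2\sigma_j^2/2}\cos(t\zeta x)\,d\zeta.$$
The underlying and empirical phase functions are
$$\varphi(t)=\frac1m\sum_{j=1}^m[1-\hat\omega(t\mu_j)],\qquad
\varphi_m(t;x)=\frac1m\sum_{j=1}^m[1-\kappa_j(t,x_j)].$$
Fix $\gamma\in(0,1)$ and put $t_m=\sqrt{2\gamma\ln m}$.

**Theorem 2.** *Let $\omega$ be eligible and $0\le\theta\le1$. If $t_m\sigma\le\theta$ and $x\in\mathbb R^m$ satisfies $t_m\|x-\mu\|_\infty\le\theta$, then*
$$\sup_{0\le t\le t_m}|\varphi_m(t;x)-\varphi(t)|\le2\theta^2+\pi_m\theta.$$

Since $x$ is arbitrary, the distribution of $\hat v^*$ and the dependence among its coordinates play no role.

## 5 Consistency of the Plug-in Estimator

With $C_8$ and $C_9$ from Condition 7, put
$$\theta_m=t_m(C_8c_1+C_9u),\qquad\mu_*=\min\{|\mu_j|:\mu_j\ne0\}.$$
Let $\Theta_m$ be the set of parameters that satisfy the conditions of Section A.1 together with
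$$\mu_*\ge\frac{\ln\ln m}{\sqrt{2\ln m}},\qquad\pi_m\ge m^{\gamma-1}.$$
CD's class also bounds $\|\mu\|_\infty$, which we do not need. In a supremum over $\Theta_m$, the noise $Z-\mu$ and the level $u$ are held fixed. If the other constants vary over $\Theta_m$, then $\theta_m$ stands for its supremum.

**Theorem 3.** *Assume the conditions of Section A.1 and $\alpha_m\to0$, and let $\omega$ be eligible. Oracle solutions exist with probability tending to one, and the following limits hold in probability, simultaneously for all oracle solutions.*

*(a) If $\theta_m^2=o(\pi_m)$, then*
$$\pi_m^{-1}\sup_{0\le t\le t_m}|\varphi_m(t;\hat v^*)-\varphi(t)|\to0.$$
*Hence $\varphi_m(t_m;\hat v^*)/\pi_m\to1$ if and only if $\varphi(t_m)/\pi_m\to1$. The latter holds whenever $t_m\mu_*\to\infty$.*

*(b) If $\theta_m^2=o(m^{\gamma-1})$, then*
$$\sup_{\Theta_m}\left|\frac{\varphi_m(t_m;\hat v^*)}{\pi_m}-1\right|\to0,$$
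*and, for good $\omega$,*
$$\sup_{\Theta_m}\left|\frac{\sup_{0<t\le t_m}\varphi_m(t;\hat v^*)}{\pi_m}-1\right|\to0.$$

These are the conclusions of CD's Theorem 3. Their pointwise assertion leaves the signal strength implicit, and the equivalence in (a) says exactly what is required. Their "arg min" denotes the local minimizer built in their Theorem 1. Example 4 shows that it cannot in general mean a global one.

Three hypotheses differ from the printed ones.

1. **Rate.** CD print $\theta_m\tilde\epsilon=o(\pi_m)$, where $\tilde\epsilon\to0$ is an auxiliary sequence, but their proof assumes $\theta_m=o(\pi_m)$. Our condition $\theta_m^2=o(\pi_m)$ is weaker than the latter. In the uniform statement, their $m^{1-\gamma}$ should be the lower bound $m^{\gamma-1}$ on $\pi_m$. See Example 1.

2. **Design.** CD bound $\|X_0'PX_1\|_\infty$ where we bound $\|X_0'QX_1\|_\infty$, because their optimality condition omits a term in $X_0'X_1$. The two norms are equal when $X_0'X_1=0$, in particular when $X=I$. See Example 2.

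3. **Tail.** CD print $u/\sigma\to\infty$, but their proof uses $\alpha_m\to0$, as we do. See Example 3.

Their remaining hypotheses, including weak dependence of $v$, are not needed for Theorem 3. Weak dependence does allow the printed rate to be kept, provided the error from estimating the factors is controlled separately. We record this complement, which is not used elsewhere. Let $A=\operatorname{cov}(v)$ and $\Delta=C_8c_1$.

**Proposition 4.** *In Theorem 3(a), the condition $\theta_m^2=o(\pi_m)$ may be replaced by CD's printed conditions*
$$u\to0,\quad m^{-1}\|A\|_F=O(m^{-\delta}),\quad\tilde\epsilon^{-2}m^{-\delta}\to0,\quad\theta_m\tilde\epsilon=o(\pi_m),\tag{3}$$
*where $\delta>0$, together with $t_m^2\Delta(\Delta+\sigma)=o(\pi_m)$.*

## 6 Counterexamples

### 6.1 Settings

Let $m$ be a large multiple of 4, let $s=e^{-m}$, and take
$$\Sigma=(1-s^2)\mathbf 1\mathbf 1'+s^2I,\qquad k=1.$$
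Then $P=\mathbf 1\mathbf 1'/m$, $A=s^2Q$ and $\sigma\le s$, and we may take $C_9=1$. Unless stated otherwise, $u=ms$, so that $\alpha_m\to0$. By (6) below, $\kappa_j(t_m,x)$ equals $\hat\omega(t_m x)$ up to an exponentially small error. If $X=I$, then
$$\|(X_1'QX_1)^{-1}\|_\infty=\frac1{1-\pi_m},\qquad\|X_0'QX_1\|_\infty=\|PX_1\|_\infty=\pi_m,\qquad\|Q\|_\infty<2.$$

In Examples 1–3 we take $\rho(x)=x$, $c_0=1/2$, and CD's choice $\ell=C_5c_1+C_6u$. The objective is convex, so local and global minimizers coincide. These three examples satisfy every printed hypothesis of CD's theorem (see Section A.1), with $\delta=5$ and $\tilde\epsilon=m^{-2}$. This remains so if $C_8$ is raised to $\|T'\|_\infty=\sqrt m$, a second quantity that CD bound by the same symbol.

### 6.2 Results

**Example 1 (rate).** Let $X=I$, $\pi_m=\lceil m^\gamma\rceil/m$ and $c_1=1/(t_m\sqrt{\pi_m})$, and let every nonzero mean equal $2c_1$. Take $C_3=C_4=C_6=2$, $C_5=1/4$ and $C_8=\pi_m$. The parameter lies in $\Theta_m$, and $\theta_m^2\sim\pi_m\sim m^{\gamma-1}$.

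On $\mathcal E$, Theorem 1 gives a minimizer. It is unique: any other has the same $Qb$, and adding a nonzero multiple of $\mathbf 1$ to the sparse vector $\hat\beta$ increases its $\ell_1$ norm. For $h=(\hat\beta-\beta)_{I_1}$, stationarity reads $X_1'QX_1h=v_{I_1}-\ell\mathbf 1$. Summing the coordinates gives
$$(1-\pi_m)\,\mathbf 1'h/m=-\pi_mc_1/4+O(u).$$
By (2), $t_m\hat v_j^*=t_m\mu_j-(\frac14+o(1))\sqrt{\pi_m}$ uniformly in $j$. Expand $\hat\omega$ at zero for the null coordinates, and use $t_m\mu_j\to\infty$ for the others. This gives
$$\frac{\varphi_m(t_m;\hat v^*)}{\pi_m}\to1+\frac1{32}\int_{-1}^1\zeta^2\omega(\zeta)\,d\zeta>1.$$
So the printed theorem fails even for $X=I$, and $o$ cannot be replaced by $O$ in Theorem 3.

**Example 2 (design).** Let $\mu$ have $m/4$ entries $1$, $m/4$ entries $-1$, and $m/2$ zeros. Let $X=(\mu,\,2\mu+\mathbf 1)$ and $\beta=(1,0)'$. Since $P\mu=0$, the printed conditions allow $C_5=C_8=0$, $C_3=3/m$ and $C_4=C_6=m$. Our rate and tail conditions hold as well.

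After minimizing over $w$, the objective is
$$\tfrac12\|v+(1-b_1-2b_2)\mu\|^2+mu\,(|b_1|+|b_2|).$$
For fixed $b_1+2b_2$, the penalty is smallest only at $b_1=0$. So on $\mathcal E$ we have $\hat\beta=(0,\frac12+O(u))'$ and $\hat v_j^*=\mu_j+\frac12+O(u)$. These values stay away from zero. Hence $\varphi_m(t_m;\hat v^*)\to1$, although $\pi_m=1/2$.

**Example 3 (tail).** Keep this $\mu$ and split its zero coordinates into $m/4$ pairs. Let $d_i$ have entries $1,-1$ on the $i$th pair and zeros elsewhere. Let $X$ have the columns $\mu$ and $d_i+B\mathbf 1$ for $1\le i\le m/4$, and let $\beta=(1,0,\dots,0)'$. Use the constants of Example 2, except that $C_6=2$ and $u=s\ln\ln m$. Then $u/\sigma\to\infty$, and the only hypothesis of Theorem 3 that fails is $\alpha_m\to0$.

The columns of $QX$ are orthogonal, so the fitted coefficient of $d_i+B\mathbf 1$ is
$$\hat b_i=\tfrac12\operatorname{sgn}(d_i'v)\,(|d_i'v|-2u)_+,$$
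whatever the value of $B$. The variables $d_i'v$ are independent $N(0,2s^2)$, and each exceeds $2u$ with probability $m^{-o(1)}$. Thus $\sum_i\hat b_i\ne0$ with probability tending to one. Choose $B=B_m$ so large that $B|\sum_i\hat b_i|\ge2$ with probability tending to one. By (2), all the $\hat v_j^*$ then stay away from zero, and the estimator again tends to $1$.

**Example 4 (global minimizers).** Let $X=I$, and use the penalty of Zhang (2010), with $\rho'(x)=(1-x/(3.7\ell))_+$. Let $\mu$ be the indicator vector of $m/4$ coordinates. Theorem 3(a) applies to both $\mu$ and $\mu-\mathbf 1$, with
$$C_3=5,\quad C_4=C_6=2,\quad C_5=C_8=1,\quad c_1=11u,\quad\ell=13u.$$
The two proportions are $1/4$ and $3/4$. The two laws of $Z$ are mutually contiguous, because $\mathbf 1'\Sigma^{-1}\mathbf 1\to1$. So no function of $Z$ alone, including one computed from a global minimizer of $L$, is consistent under both. This ambiguity under a constant shift is known; see Kotekal and Gao (2023).

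## 7 Conclusion and Discussion

The rate assumed in CD's proof already makes the minor vector negligible at all frequencies up to $t_m$. Once this is noticed, consistency follows from a deterministic perturbation bound. Because the cosine is flat at zero, the null coordinates contribute only at second order, which weakens the required rate from $\theta_m=o(\pi_m)$ to $\theta_m=o(\sqrt{\pi_m})$.

Two limitations of the original result remain. The residual variances must vanish, and the theorem gives no rule for recognizing an oracle solution among the local minimizers. By Example 4, such a rule would require an additional identifiability assumption.

## A Technical Proofs

### A.1 Regularity Conditions

We keep CD's numbering.

**Condition 1.** The function $\rho$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $0<\rho'(0+)<\infty$.

**Condition 2.** The matrix $M=X_1'QX_1$ is positive definite.

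**Condition 3.** $\|M^{-1}\|_\infty<C_3$, $\ \|X_1'Q\|_\infty<C_4$, $\ \|X_0'QX_1\|_\infty\le C_5$ and $\|X_0'Q\|_\infty\le C_6$.

**Condition 6.** $C_5c_1+C_6u\le\ell\rho'(0+)$ and $C_3\{C_4u+\ell\rho'(c_0\beta_*)\}\le c_1$.

**Condition 7.** $\|PX_1\|_\infty\le C_8$ and $\|P\|_\infty\le C_9$.

CD also assume the following, none of which is needed for Theorem 3:

- the conditions (3), $\liminf\lambda_k>0$, and $\sigma^2\ln m=O(1)$;
- correlations between distinct $v_j$ that are bounded away from $\pm1$;
- bounds on $\|T'X_1\|_\infty$ and $\|T'\|_\infty$;
- their Conditions 4 and 5, which make Condition 6 feasible and restrict the curvature of $\rho$.

For $\rho(x)=x$, reading $1/0$ as $\infty$, Conditions 4 and 5 hold whenever $C_3\{(C_4+C_6)u+C_5c_1\}<c_1$. This inequality holds in Examples 1–3.

### A.2 Proof of Existence of an Oracle Solution (Theorem 1)

We minimize on the true support and then check the other coordinates. This is the usual scheme of Wainwright (2009), Lv and Fan (2009) and Fan and Lv (2011). Flattening the penalty removes the need for a fixed point theorem or a curvature condition.

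For fixed $b$, the unique minimizer of $L(b,\cdot)$ satisfies $Gw=P(Z-Xb)$. Hence every local minimizer of $L$ has $\hat v^*=QZ+PX\hat\beta$, which is (2). It remains to find a suitable local minimizer of
$$F(b)=\min_wL(b,w)=f(b)+\ell\sum_j\rho(|b_j|),\qquad f(b)=\tfrac12\|v-QX(b-\beta)\|^2.$$

*On the support.* Put $\bar\rho(x)=\rho(\max\{|x|,c_0\beta_*\})$ and $r=\rho'(c_0\beta_*)$. By Condition 1, $\bar\rho$ is bounded below and $r$-Lipschitz. Since $M>0$, the function $f(b)+\ell\sum_{j\in I_1}\bar\rho(b_j)$ attains its minimum over $\{b:b_{I_0}=0\}$ at some $\hat\beta$. Write $h=(\hat\beta-\beta)_{I_1}$.

Moving one coordinate by $\pm\varepsilon$ changes the flattened penalty term by at most $\ell r\varepsilon$. Minimality therefore gives
$$\|\nabla_{I_1}f(\hat\beta)\|_\infty=\|Mh-X_1'Qv\|_\infty\le\ell r.$$
On $\mathcal E$, Conditions 3 and 6 yield
$$\|h\|_\infty<C_3(C_4u+\ell r)\le c_1.\tag{4}$$
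Thus $|\hat\beta_j|>c_0\beta_*$ for $j\in I_1$, so $\bar\rho$ agrees with $\rho(|\cdot|)$ near each such $\hat\beta_j$. Hence $\hat\beta$ is a local minimizer of $F$ on $\{b_{I_0}=0\}$.

*Off the support.* We have
$$\|\nabla_{I_0}f(\hat\beta)\|_\infty=\|X_0'QX_1h-X_0'Qv\|_\infty\le C_5\|h\|_\infty+C_6\|v\|_\infty<\ell\rho'(0+).\tag{5}$$
The last inequality is trivial if $C_5=C_6=0$. Otherwise it follows from (4), $\|v\|_\infty<u$ and Condition 6.

By continuity, $|\partial_jf(b)|<\ell\rho'(|b_j|)$ for all $j\in I_0$ and all $b$ in a small cube centered at $\hat\beta$. In that cube, shrinking the coordinates in $I_0$ to zero cannot increase $F$. So $F(b)\ge F(b_{I_1},0)\ge F(\hat\beta)$ for all $b$ near $\hat\beta$. ∎

### A.3 Proof of the Bound on the Phase Functions (Theorem 2)

Let $0\le t\le t_m$. Since $\omega$ is a density on $(-1,1)$ and $t_m\sigma\le\theta\le1$,
$$|\kappa_j(t,x_j)-\hat\omega(tx_j)|\le e^{t_m^2\sigma^2/2}-1\le t_m^2\sigma^2\le\theta^2.\tag{6}$$
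The inequalities $1-\cos y\le y^2/2$ and $|\cos y-\cos z|\le|y-z|$ give
$$|\hat\omega(tx_j)-\hat\omega(t\mu_j)|\le\begin{cases}\theta^2/2,&\mu_j=0,\\ \theta,&\mu_j\ne0.\end{cases}$$
Add the two bounds and average over $j$. ∎

### A.4 Proof of (Uniform) Consistency (Theorem 3)

By (1) and Theorem 1, it suffices to work on $\mathcal E$. For large $m$ we have $\theta_m\le1$, and $\alpha_m\to0$ forces $\sigma\le u$. Also $C_9\ge1$, because $P^2=P\ne0$. Thus $t_m\sigma\le\theta_m$, and (2) gives
$$t_m\|\hat v^*-\mu\|_\infty\le t_m(u+C_8c_1)\le\theta_m.$$
By Theorem 2,
$$\pi_m^{-1}\sup_{0\le t\le t_m}|\varphi_m(t;\hat v^*)-\varphi(t)|\le e_m:=2\theta_m^2/\pi_m+\theta_m.\tag{7}$$

As in Jin (2008), the bias is handled by the Riemann–Lebesgue lemma, which says that $R(y)=\sup_{|z|\ge y}|\hat\omega(z)|\to0$ as $y\to\infty$. Since
$$\varphi(t)=\pi_m-m^{-1}\sum_{\mu_j\ne0}\hat\omega(t\mu_j),\tag{8}$$
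we obtain
$$\left|\frac{\varphi_m(t_m;\hat v^*)}{\pi_m}-1\right|\le e_m+R(t_m\mu_*).\tag{9}$$
Part (a) follows from (7) and (9). On $\Theta_m$, the right side of (9) is at most
$$2\theta_m^2m^{1-\gamma}+\theta_m+R(\sqrt\gamma\,\ln\ln m).$$
This proves the first limit in (b).

Now let $\omega$ be good. Then $\hat\omega\ge0$, by the following argument of Pólya (1949). Since $g\ge0$ is superadditive on $(0,1)$, it is nondecreasing there and $g(0+)=0$. So $\omega$, extended by zero, is convex and nonincreasing on $(0,\infty)$. For $y>0$, integration by parts gives
$$\hat\omega(y)=\frac2y\int_0^\infty[-\omega'(\zeta)]\sin(y\zeta)\,d\zeta\ge0.$$
The inequality holds because $-\omega'$ is nonnegative and nonincreasing, so each positive arch of the sine contributes at least as much as the next negative arch removes.

By (8), $\varphi(t)\le\pi_m$ for every $t$. Together with (7) and (9), this yields
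$$1-e_m-R(t_m\mu_*)\le\pi_m^{-1}\sup_{0<t\le t_m}\varphi_m(t;\hat v^*)\le1+e_m,$$
which proves the second limit in (b). ∎

### A.5 Proof of the Complement (Proposition 4)

If $u/\sigma\le\sqrt{\ln m}$, then $\alpha_m\ge\sqrt{m/\ln m}$. So $t_m\sigma\le\sqrt2\,u\le1$ for large $m$. The quantity $\|A\|_F/m$ is at most $\sigma^2$ and is $o(\tilde\epsilon^2)$, so it is $o(\sigma\tilde\epsilon)$. Hence
$$\tau_m:=t_m^2\|A\|_F/m=o(t_mu\tilde\epsilon)=o(\pi_m).$$

For $t\le t_m$ we have $|\partial_x\kappa_j(t,x)|\le2t_m\min\{1,t_m|x|\}$. By (2), therefore,
$$\sup_{t\le t_m}|\varphi_m(t;\hat v^*)-\varphi_m(t;\mu+v)|\le2\pi_mt_m\Delta+2t_m^2\Delta(\Delta+\|v\|_1/m).$$
The right side has mean $o(\pi_m)$, because $E\|v\|_1\le m\sigma$ and $t_m\Delta\to0$.

For $0\le z\le t_m$, put $Y_j=e^{z^2\sigma_j^2/2}\cos(z\mu_j+zv_j)$ and $S(z)=m^{-1}\sum_j(Y_j-\cos z\mu_j)$. As in Chen (2014), the normal characteristic function gives $ES(z)=0$ and
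$$\operatorname{cov}(Y_i,Y_j)=\cos(z\mu_i)\cos(z\mu_j)\{\cosh(z^2A_{ij})-1\}+\sin(z\mu_i)\sin(z\mu_j)\sinh(z^2A_{ij}).$$
For $|y|\le1$ we have $\cosh y-1\le y^2$ and $|\sinh y|\le2|y|$. The second term vanishes unless both means are nonzero. By the Cauchy–Schwarz inequality,
$$ES(z)^2\le\frac{z^4\|A\|_F^2}{m^2}+\frac{2z^2\pi_m\|A\|_F}{m}\le\frac{z^2}{t_m^2}(\tau_m^2+2\pi_m\tau_m).$$
Finally, for every $0<t\le t_m$,
$$|\varphi_m(t;\mu+v)-\varphi(t)|\le\frac{2\|\omega\|_\infty}{t}\int_0^t|S(z)|\,dz\le2\|\omega\|_\infty\int_0^{t_m}\frac{|S(z)|}{z}\,dz.$$
The last expression does not depend on $t$, and its mean is at most $2\|\omega\|_\infty(\tau_m^2+2\pi_m\tau_m)^{1/2}=o(\pi_m)$. Markov's inequality and (8) give the conclusions of Theorem 3(a). ∎
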